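# How far fractional superadditivity is from the truth about minimax risks in a field of noise sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—A background quantity is estimated under squared error loss by sensors, each of which takes $T$ readings corrupted by a subset of $N$ independent noise sources of finite variance. The minimax risks of these sensors are known to be fractionally superadditive. We determine how much this property misses in comparisons between two nonnegatively weighted sums of risks. For every $T\ge2$, the largest factor by which the resulting constant can be improved has exact order $N/\log N$. The lower bound comes from a new inequality for sensor configurations built from small-bias collections. The upper bound comes from a construction of sources whose risks approximate any nonnegative, fractionally superadditive set function, using only i.i.d. readings.**

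***Index Terms*—Distributed background estimation, minimax risk, Pitman estimator, small-bias collection, totally balanced game.**

## I. Introduction

Suppose that a background temperature is to be monitored at a site with many sources of interference, and that two layouts of sensors have been proposed. The designer knows which sources would reach each sensor. The noise distributions will be calibrated only after installation. A comparison of the layouts is therefore useful only if it holds whatever those distributions turn out to be.

Madiman, Barron, Kagan and Yu [1] supplied a tool for such comparisons. Extending an inequality of Kagan [2] by means of the variance drop lemma of [3], they proved that the minimax risk of a sensor is a fractionally superadditive function of the set of sources that reach it. They deduced a hierarchy among symmetric configurations and a result on allocating variance. The game-theoretic meaning of their inequality is developed in [4], and the case of i.i.d. samples in [5].

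Their inequality is an equality for white Gaussian sources, so its coefficients cannot be raised. This does not show that it is adequate for comparing two whole networks. For entropy powers [6] and volumes of Minkowski sums [7], equality cases show that some fractionally superadditive functions are not attained. Those results are qualitative. We know of no earlier estimate of the size of the discrepancy for minimax risks.

We find its order of magnitude, through two results.

- For large $N$ there are two configurations whose average risks always differ by a factor of order at least $N/\log N$, although fractional superadditivity guarantees a factor barely above $1$.
- As soon as each sensor takes two readings, no comparison of weighted total risks can be improved by a larger order. This remains so if the readings are assumed to be i.i.d.

Section II states the results. Section III proves the new inequality and shows how little of it follows from [1]. Section IV constructs sources with approximately prescribed risks. Logarithms are natural, and $\subset$ allows equality.

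## II. Main Results

We use the model of [1].

1) A *field* consists of independent random vectors $\mathbf X_1,\dots,\mathbf X_N$ in $\mathbb R^T$, with known distributions and finite second moments. The coordinates of a single $\mathbf X_i$ may be dependent.
2) For a nonempty $s\subset[N]$, the $s$-sensor observes $Y_{s,t}=\theta+\sum_{i\in s}X_{i,t}$ for $t=1,\dots,T$, where $\theta\in\mathbb R$ is unknown.
3) Its minimax risk is $R_T(s)=\inf_{\tilde\theta}\sup_\theta\mathbb E(\tilde\theta(\mathbf Y_s)-\theta)^2$. We set $R_T(\emptyset)=0$.

A *fractional partition* of $u\subset[N]$ is a family of weights $\beta(s)\ge0$ on the nonempty subsets of $u$ with $\sum_{s\ni i}\beta(s)=1$ for each $i\in u$. Call $v:2^{[N]}\to[0,\infty)$ a *specification* if $v(\emptyset)=0$ and

$$v(u)\ge\sum_{s\subset u}\beta(s)v(s)\tag{1}$$

for every $u$ and every fractional partition of $u$. These are the nonnegative totally balanced games, and they are nondecreasing. Theorem 4 of [1], applied to each subset of the sources, says that $R_T$ is a specification.

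Let $a,b$ be nonnegative weights on the nonempty subsets of $[N]$, with $b\not\equiv0$. We study comparisons of the form

$$\sum_s a(s)R_T(s)\ \ge\ c\sum_s b(s)R_T(s).\tag{2}$$

Let $c_T(a,b)$ be the largest $c$ for which (2) holds for every field with sample size $T$. Let $c_*(a,b)$ be the largest $c$ for which it holds with $R_T$ replaced by an arbitrary specification. Then $c_*\le c_T$. By Farkas' lemma, $c_*$ is exactly the best constant obtainable by combining the inequalities of [1] with the nonnegativity of risks.

**Theorem 1:** [Extent of possible improvement]

(i) For all $N\ge2$, all $T\ge2$ and all $a,b$,
$$c_T(a,b)\le 172\,\frac N{\log N}\,c_*(a,b).$$
This remains true if $c_T$ is defined using only fields in which each source produces i.i.d. readings with finitely many values.

(ii) For each $\delta\in(0,1]$ there is $\kappa_\delta>0$ such that, for all sufficiently large $N$, some weights $a,b$ satisfy
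$$1\le c_*(a,b)\le1+\delta\qquad\text{and}\qquad c_T(a,b)\ge\kappa_\delta\frac N{\log N}\quad\text{for every }T\ge1.$$

Part (i) needs $T\ge2$. Indeed $R_1$ is additive, so $R_1(\{1\})+R_1(\{2\})\ge R_1(\{1,2\})$, and this comparison has $c_*=0$.

We next describe the configurations behind part (ii). Divide $N=km$ sources into $k$ blocks of size $m$. Let $\mathcal C$ be the collection of *transversals*, that is, sets with exactly one element in each block. For $z\subset[N]$, put $z_i=1$ if $i\in z$ and $z_i=-1$ otherwise, and write $z^D=\prod_{i\in D}z_i$. A collection $\mathcal Z$ of subsets, with repetitions allowed, is *$\epsilon$-biased* [8] if
$$\Big|\operatorname*{avg}_{z\in\mathcal Z}z^D\Big|\le\epsilon\qquad\text{for every nonempty }D\subset[N].$$

**Theorem 2:** [Hierarchy for small-bias collections] Let $m\ge2$ and $k\ge4\log m$. Let $\mathcal Z$ be $\epsilon$-biased with $\epsilon\le\exp(-8\sqrt{k\log m})$. Then for every $T\ge1$ and every field,

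$$\operatorname*{avg}_{z\in\mathcal Z,\ s\in\mathcal C}R_T(z\cup s)\ \ge\ \frac m2\Big(1-\frac{4k}m-\frac3{\sqrt m}\Big)\operatorname*{avg}_{s\in\mathcal C}R_T(s).\tag{3}$$

The sensors on the left see, on average, about $m/2$ times as many sources as those on the right. Thus, as in the hierarchy theorem of [1], the larger sensors have essentially no smaller risk per source. Identical white Gaussian sources show that the constant is asymptotically sharp when $k=o(m)$. The difference is that $\mathcal Z$ may be sparse and have no symmetry. We shall find a collection $\mathcal Z$ of polynomial size for which (1) gives a constant of at most $1+\delta$ in (3).

Our last result concerns design. It says how closely a specification can be matched by actual risks.

**Theorem 3:** [Approximating a specification] Let $N\ge2$, $T\ge2$ and $\eta>0$. For every specification $v$ there is a field, in which each source produces i.i.d. readings with finitely many values, such that

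$$v(s)\le R_T(s)\le172\,\frac N{\log N}\,v(s)+\eta\qquad\text{for all }s\subset[N].\tag{4}$$

Conversely, there is an absolute constant $\kappa>0$ with the following property. For every sufficiently large $N$ there is a specification $v$ such that, if any field of any sample size satisfies $v\le R_T\le C(v+1)$, then $C\ge\kappa N/\log N$.

## III. Risks of small-bias configurations

### A. Inner products of Pitman estimators

Let $\bar Y_s$ be the sample mean of the $s$-sensor, and let $\mathcal G_s$ be the $\sigma$-algebra of its residuals $Y_{s,t}-\bar Y_s$. At $\theta=0$, the Pitman estimator is
$$f_s=\bar Y_s-\mathbb E(\bar Y_s\mid\mathcal G_s).$$
This estimator is minimax (Girshick and Savage [9]; see also [1]), so $R_T(s)=\mathbb Ef_s^2$. Define the mutually orthogonal projections
$$\Delta_if=\mathbb E(f\mid\mathbf X_1,\dots,\mathbf X_i)-\mathbb E(f\mid\mathbf X_1,\dots,\mathbf X_{i-1}).$$
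The following standard facts, versions of which underlie [1]–[3], are all that we need about the field.

**Lemma 1:** We have $f_s=\sum_i\Delta_if_s$, with $\Delta_if_s=0$ for $i\notin s$. If $s\subset u$, then $\mathbb E[f_uf_s]=R_T(s)$.

*Proof:* The first assertion holds because $f_s$ is a centered function of the sources in $s$. By independence, $f_s$ has conditional mean zero given $\mathcal G_s$ and $(\mathbf X_i)_{i\notin s}$. Both $\bar Y_u-\bar Y_s$ and the residuals of the $u$-sensor are functions of these data. Hence so is $f_u-f_s$, and $\mathbb E[(f_u-f_s)f_s]=0$. ∎

We shall test $f_{z\cup s}$ against a *signed* combination of the $f_x$, where $x$ runs over the transversals contained in $z\cup s$. The coefficients should sum to about $1$, while the combination should have small variance.

### B. A signed averaging operator

Write a transversal as $x=(x_1,\dots,x_k)$, with $x_j$ in block $j$. For $\sigma\in\mathbb C$ and $\psi:\mathcal C\to\mathbb C$, define

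$$(K_\sigma\psi)(z,s)=\sum_{x\in\mathcal C}\psi(x)\prod_{j=1}^k\Big[(1-\sigma)\mathbf 1_{\{x_j=s_j\}}+\sigma\,\frac{1+z_{x_j}}m\Big].\tag{5}$$

The coefficient of $\psi(x)$ vanishes unless $x\subset z\cup s$.

Let $\|\psi\|^2=\operatorname{avg}_{\mathcal C}|\psi|^2$. For functions of $(z,s)$ we use two root mean square norms, both with $s$ uniform on $\mathcal C$. In $\|\cdot\|_{\mathcal Z}$ the set $z$ is uniform on $\mathcal Z$, and in $\|\cdot\|_{\rm all}$ it is uniform on all subsets of $[N]$. Say that $\psi$ is *pinned* if there is a source $i$ such that $\psi(x)=0$ whenever $i\notin x$.

**Lemma 2:** Suppose $|1-\sigma|\le1$.

(a) $\|K_\sigma\psi\|_{\rm all}\le e^{2k/m}\|\psi\|$.

(b) If $\psi$ is pinned, then $\|K_1\psi\|_{\rm all}\le e^{2k/m}\sqrt{2/m}\,\|\psi\|$.

(c) In the expansion $(K_\sigma\psi)(z,s)=\sum_{D\subset[N]}z^D\psi_D(s)$, we have $\operatorname{avg}\psi_\emptyset=\operatorname{avg}\psi$ and
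$$\sum_D\|\psi_D\|\le(1+|\sigma|)^k\|\psi\|,\qquad\sum_D|\operatorname{avg}\psi_D|\le(1+|\sigma|)^k\operatorname{avg}|\psi|.$$

*Proof:* The operator $K_\sigma$ is the tensor product of $k$ single-block operators
$$\psi\mapsto (M\psi)(s)+\frac\sigma m\sum_xz_x\psi(x),\qquad M\psi=(1-\sigma)\psi+\sigma\operatorname{avg}\psi .$$
Here $M$ fixes constants and multiplies centered functions by $1-\sigma$, so it is a contraction that preserves averages. For uniform $z$ the two terms are orthogonal, and the second has squared norm $|\sigma|^2\|\psi\|^2/m$. Since $|\sigma|\le2$, each factor has squared norm at most $1+4/m$. Norms multiply under tensor products, which gives (a).

For (b), consider the block containing $i$. The indicator of $i$ has squared norm $1/m$. At $\sigma=1$ its image is $(1+z_i)/m$, which has squared norm $2/m^2$. Bound the other factors as before.

For (c), note that $\psi_D=0$ unless $D$ meets each block at most once. In that case let $\psi|_D$ be obtained by freezing the corresponding coordinates at the elements of $D$. Then
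$$\psi_D=(\sigma/m)^{|D|}M^{\otimes(k-|D|)}(\psi|_D).$$
Fix $d$ blocks, and sum over the $m^d$ sets $D$ that have one element in each of them and no others. The norms sum to at most
$$|\sigma|^d\operatorname*{avg}_D\big\|\psi|_D\big\|\le|\sigma|^d\|\psi\|.$$
The absolute averages sum to at most $|\sigma|^d\operatorname{avg}|\psi|$. Summing over the choice of blocks finishes the proof. ∎

Part (b) gives the desired gain at $\sigma=1$. Part (c) lets us replace uniform $z$ by $\mathcal Z$ when $\sigma$ is small. We obtain both advantages by approximating $K_1$ with a combination of operators $K_\sigma$ having small complex $\sigma$.

**Lemma 3:** Under the hypotheses of Theorem 2, there is an operator $(W\psi)(z,s)=\sum_xW(z,s;x)\psi(x)$ with real coefficients, vanishing unless $x\subset z\cup s$, such that

$$\Big|\operatorname*{avg}_{\mathcal Z\times\mathcal C}W\psi-\operatorname{avg}\psi\Big|\le\frac2m\operatorname{avg}|\psi|\qquad\text{for all }\psi,\tag{6}$$

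$$\|W\psi\|_{\mathcal Z}^2\le\gamma\|\psi\|^2\qquad\text{for all pinned }\psi,\tag{7}$$

where $\gamma=\frac2m\,e^{4k/m}\big(1+\sqrt{2/m}+1/m\big)$.

*Proof:* Put $\sigma(\zeta)=2/(\zeta+1)$. Then $\sigma(1)=1$, and $|1-\sigma(\zeta)|\le1$ when $\operatorname{Re}\zeta\ge0$. On the upward oriented line $\operatorname{Re}\zeta=\alpha$, consider the complex measure
$$d\nu_\alpha=\frac1{2\pi\mathrm i}\,\frac{m^{2(\zeta-1)}}{\zeta(\zeta-1)}\,d\zeta .$$
Let $A=\sqrt{k/\log m}\ge2$ and define
$$W=\int K_{\sigma(\zeta)}\,d\nu_A .$$
Its coefficients are real by conjugate symmetry, and they inherit the support property of (5).

The coefficients of $K_{\sigma(\zeta)}$ are bounded and analytic for $\operatorname{Re}\zeta>0$. Moving the contour across the pole at $1$ therefore gives

$$W=K_1+\int K_{\sigma(\zeta)}\,d\nu_{1/2},\qquad\int d\nu_A=1+\int d\nu_{1/2}.\tag{8}$$

The total variation of $\nu_{1/2}$ is $\frac1{2\pi m}\int_{\mathbb R}\frac{dy}{1/4+y^2}=\frac1m$. By Lemma 2(a) and (b), every pinned $\psi$ thus satisfies

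$$\|W\psi\|_{\rm all}\le e^{2k/m}\big(\sqrt{2/m}+1/m\big)\|\psi\|.\tag{9}$$

On the line $\zeta=A+\mathrm iy$ we have $|\sigma(\zeta)|\le2/A$ and $|\zeta(\zeta-1)|\ge1+y^2$. In particular $\nu_A$ has total variation at most $m^{2A-2}$. Write $W\psi=\sum_Dz^Dw_D(s)$. Integrating Lemma 2(c) yields
$$\sum_D\|w_D\|\le\Lambda\|\psi\|,\qquad\sum_D|\operatorname{avg}w_D|\le\Lambda\operatorname{avg}|\psi|,$$
where
$$\Lambda=m^{2A-2}e^{2k/A}=m^{-2}e^{4\sqrt{k\log m}}.$$
The hypothesis on $\epsilon$ gives $\epsilon\Lambda\le m^{-2}$ and $\epsilon\Lambda^2\le m^{-4}$.

In the average of $W\psi$ over $\mathcal Z\times\mathcal C$, the terms with $D\ne\emptyset$ contribute at most $\epsilon\Lambda\operatorname{avg}|\psi|$ in absolute value. The remaining term is $(\int d\nu_A)\operatorname{avg}\psi$, and $|\int d\nu_A-1|\le1/m$ by (8). This proves (6).

Finally, $z^Dz^{D'}=z^{D\triangle D'}$, so expanding the square gives
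$$\|W\psi\|_{\mathcal Z}^2\le\sum_D\|w_D\|^2+\epsilon\Big(\sum_D\|w_D\|\Big)^2\le\|W\psi\|_{\rm all}^2+m^{-4}\|\psi\|^2.$$
Together with (9), this proves (7). ∎

*Proof of Theorem 2:* We may assume $m\ge10$, since otherwise the constant in (3) is negative. Let $\bar R'$ and $\bar R$ be the averages on the left and right of (3), and set
$$h_{z,s}=\sum_xW(z,s;x)f_x.$$
Only $x\subset z\cup s$ occur, so Lemma 1 gives $\mathbb E[f_{z\cup s}h_{z,s}]=(WR_T)(z,s)$. By (6),
$$\operatorname*{avg}_{\mathcal Z\times\mathcal C}\mathbb E[f_{z\cup s}h_{z,s}]\ge(1-2/m)\bar R.$$
For each $i$, the random function $x\mapsto\Delta_if_x$ is almost surely pinned. Orthogonality and (7) give
$$\operatorname*{avg}_{\mathcal Z\times\mathcal C}\mathbb Eh_{z,s}^2=\sum_i\mathbb E\|W(\Delta_if_\cdot)\|_{\mathcal Z}^2\le\gamma\sum_i\mathbb E\|\Delta_if_\cdot\|^2=\gamma\bar R .$$
By the Cauchy–Schwarz inequality, $\bar R'\ge\gamma^{-1}(1-2/m)^2\bar R$. Moreover,
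$$\frac{(1-2/m)^2}\gamma\ge\frac m2\Big(1-\frac{4k}m-\sqrt{\frac2m}-\frac5m\Big),$$
and $\sqrt{2/m}+5/m\le3/\sqrt m$ for $m\ge10$. ∎

### C. What fractional superadditivity gives

*Proof of Theorem 1(ii):* Put $\delta'=\delta/3$ and $C_0=(68/\delta'^2)^2$. Set
$$k=\lceil C_0\log N\rceil,\quad m=\lfloor N/k\rfloor,\quad N'=km,\quad\epsilon=e^{-8\sqrt{k\log m}}.$$
We use only the first $N'$ sources. All limits are as $N\to\infty$.

Let $\mathcal Z$ consist of $\lceil4N'/\epsilon^2\rceil$ independent, uniformly random subsets of $[N']$. By Hoeffding's inequality and a union bound, $\mathcal Z$ fails to be $\epsilon$-biased with probability at most $2^{N'+1}e^{-2N'}=o(1)$. Define

$$v(s)=\min_{z\in\mathcal Z}\big|(s\cap[N'])\setminus z\big|.\tag{10}$$

Additive functions satisfy (1) with equality, so this minimum is a specification.

For a fixed transversal $s$, each $|s\setminus z|$ is binomial with parameters $k$ and $1/2$. Also
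$$\log|\mathcal Z|\le\log(5N)+16\sqrt{k\log N}\le\log5+17k/\sqrt{C_0}.$$
Hoeffding's inequality now gives
$$\mathbb P\{v(s)<(1-\delta')k/2\}\le|\mathcal Z|e^{-\delta'^2k/2}\le5e^{-\delta'^2k/4}=o(1).$$
By Markov's inequality, we can fix an $\epsilon$-biased $\mathcal Z$ for which this event occurs for only an $o(1)$ fraction of transversals. Since $v(z\cup s)\le|s\setminus z|$ for $z\in\mathcal Z$, we obtain

$$\operatorname*{avg}_{\mathcal C}v(s)\ge(1-\delta'-o(1))\frac k2,\qquad\operatorname*{avg}_{\mathcal Z\times\mathcal C}v(z\cup s)\le(1+\epsilon)\frac k2.\tag{11}$$

Let $a,b$ be the weights of the two averages in (3). Then (11) gives $c_*\le1+\delta$ for large $N$, and monotonicity gives $c_*\ge1$. On the other hand, Theorem 2 gives
$$c_T\ge(1-o(1))\frac m2\ge\frac{N}{3C_0\log N}$$
for large $N$ and all $T$. ∎

*Proof of the converse in Theorem 3:* Take $\delta=1$ and $v$ as in (10). Let $\bar v$ and $\bar v'$ be the first and second averages in (11). For large $N$ we have $\bar v\ge1$ and $\bar v'\le2\bar v$. If $v\le R_T\le C(v+1)$, then
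$$\kappa_1\frac N{\log N}\bar v\le\kappa_1\frac N{\log N}\bar R\le\bar R'\le C(\bar v'+1)\le3C\bar v .$$
So $\kappa=\kappa_1/3$ works. ∎

*Remark 1:* Theorem 2 also holds with $R_T(s)$ replaced by $1/I(\sum_{i\in s}X_i)$, for independent real random variables with finite Fisher information $I$. Take $f_s$ to be the score of the sum divided by its information. For $s\subset u$, the score of the larger sum is the conditional expectation of the score of the smaller one given the larger sum [3], and this gives Lemma 1. The subset sum Fisher information inequalities of [3] therefore also miss a factor of order at least $N/\log N$.

*Remark 2:* Several ideas here have precedents. Testing inner product constraints with a signed matrix is the idea of the negative-weight adversary method [10]. Resampling helps small-bias distributions to fool tests in [11]. Analytic extrapolation in a noise parameter is used in population recovery [12]. Comparisons of random nested coalitions give lower bounds for cost sharing in [13].

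## IV. Designing sources with prescribed risks

### A. From vectors to i.i.d. sources

Let $\Omega$ be a finite set of coordinates, each with an *owner* in $[N]$ and a weight $w_\omega>0$. For $p\in\mathbb R^\Omega$, write
$$\|p\|_w^2=\sum_\omega w_\omega p(\omega)^2,\qquad\|p\|_{1/w}^2=\sum_\omega p(\omega)^2/w_\omega.$$
A vector is *carried by* $s$ if it vanishes at all coordinates whose owner is outside $s$. The pairs of vectors below are analogous to the witnesses of a span program [14].

**Lemma 4:** Let $\mathcal F$ be a family of nonempty subsets of $[N]$. Suppose we have an integer vector $p_u$ carried by $u$ for every nonempty $u$, and a rational vector $q_s$ carried by $s$ for every $s\in\mathcal F$, such that
$$p_u\cdot q_s=1\qquad\text{whenever }s\in\mathcal F\text{ and }s\subset u.$$
Then for every $T\ge2$ and $\eta>0$ there is a field with i.i.d., finitely valued readings such that
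$$R_T(u)\le\tfrac43\|p_u\|_w^2+\eta\quad(u\neq\emptyset),\qquad R_T(s)\ge\|q_s\|_{1/w}^{-2}\quad(s\in\mathcal F).$$

*Proof:* Throughout, $u$ ranges over the nonempty subsets of $[N]$.

*Step 1: removing the condition $s\subset u$.* For every $u$ and $i\notin u$, add a coordinate with owner $i$, weight $w_0$ and unit vector $e_{i,u}$. Put
$$P_u=p_u+\sum_{i\notin u}e_{i,u},\qquad Q_s=q_s+\sum_{u\not\supset s}(1-p_u\cdot q_s)\,e_{\min(s\setminus u),u}.$$
Then $Q_s$ is rational and carried by $s$, and $P_u\cdot Q_s=1$ for all $u$. Fix $w_0$ so large that $12\|Q_s\|_{1/w}^2<13\|q_s\|_{1/w}^2$ for all $s\in\mathcal F$.

*Step 2: the sources.* For a large integer $n$, let $n_\omega=\lceil n\sqrt{w_\omega}\rceil$. Take independent integer variables $\xi_\omega$ with mass functions $r_\omega^2$, where
$$r_\omega(j)=\frac{(n_\omega-|j|)_+}{\sqrt{(2n_\omega^3+n_\omega)/3}}.$$
These variables are centered. Direct summation gives

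$$\operatorname{var}\xi_\omega=\frac{n_\omega^4-1}{5(2n_\omega^2+1)}\le\frac{n_\omega^2}{10},\qquad\|r_\omega(\cdot-j)-r_\omega\|_2\le\frac{\sqrt3\,|j|}{n_\omega}.\tag{12}$$

For the second bound, compute the case $j=1$ and use the triangle inequality.

Let $L_{i,u}$ be the sum of $P_u(\omega)\xi_\omega$ over the coordinates owned by $i$, and let $U_i=L_{i,[N]}$. Choose an integer $H$ so large that the integers
$$H_{i,u}=H+L_{i,u}-U_i$$
always lie in $[0,2H]$.

For a large integer $J$, choose numbers $g_{u,1},\dots,g_{u,J}\in(0,1/J)$ for each $u$, so that all these numbers together with $1$ are linearly independent over $\mathbb Q$. Call $g_{u,j}$ a *token of type $u$*. One reading of source $i$ is

$$X_i=U_i+\sum_u\big(\text{the sum of }H_{i,u}\text{ independent uniform tokens of type }u\big).\tag{13}$$

Different sources use disjoint variables $\xi_\omega$ and independent draws, so they are independent. Repeat the whole construction independently at each of the $T$ times.

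The tokens allow a sensor to learn each total count without learning who contributed to it. A similar use of anonymous messages appears in secure summation [15].

*Step 3: the upper bound.* The $u$-sensor forms $Y_{u,t}-Y_{u,t+1}$, with time taken modulo $T$. This is where $T\ge2$ is used. The difference has a unique expansion as an integer combination of $1$ and the tokens. Let $\hat H_t\in[0,2HN]$ be the sum of the positive coefficients of tokens of type $u$.

Then $\hat H_t=\sum_{i\in u}H_{i,u,t}$ unless some token of type $u$ is drawn at both times. That event has probability at most $(2HN)^2/J$. Consider the estimator
$$\frac1T\sum_t\big(Y_{u,t}+\hat H_t-H|u|\big).$$
Its error does not depend on $\theta$. The tokens are bounded in number and smaller than $1/J$. So, as $J\to\infty$ with $n$ and $H$ fixed, the error differs from
$$\frac1T\sum_t\sum_{i\in u}L_{i,u,t}=\frac1T\sum_tp_u\cdot\xi_t$$
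by a quantity whose $L^2$ norm tends to zero. By (12),

$$R_T(u)\le\frac1{10T}\sum_\omega p_u(\omega)^2n_\omega^2+o(1)\qquad(J\to\infty).\tag{14}$$

*Step 4: the lower bound.* We use a standard two-point Hellinger argument. Fix $s\in\mathcal F$ and a positive integer $d$, independent of $n$, such that $dQ_s$ is integral. Let $r^2$ be the joint mass function of $\xi=(\xi_1,\dots,\xi_T)$, with $r\ge0$. Put $h=(dQ_s,\dots,dQ_s)$ and $r'(\xi)=r(\xi-h)$.

Given $\xi$, the law of $\mathbf Y_s$ at $\theta=0$ depends only on the totals $\sum_{i\in s}U_{i,t}$ and $\sum_{i\in s}H_{i,u,t}$. The same recipe defines a finitely supported law for every integer array $\xi$ whose token totals are nonnegative. Let $\tau(\xi)$ be the mean under this law of the Pitman estimator, taken in a version that is equivariant everywhere.

By Step 1, replacing $\xi$ by $\xi+h$ adds $d$ to every $\sum_{i\in s}L_{i,u,t}$. It therefore preserves all token totals and shifts every reading by $d$. Hence $\tau(\xi+h)=\tau(\xi)+d$. Jensen's inequality gives $\|\tau r\|_2\le\sqrt{R_T(s)}$, and so $\|\tau r'\|_2\le\sqrt{R_T(s)}+d$. It follows that
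$$d=\sum_\xi\tau\,(r'^2-r^2)\le\|r'-r\|_2\big(2\sqrt{R_T(s)}+d\big).$$
Squared Hellinger distance is subadditive over products, so (12) gives
$$\|r'-r\|_2^2\le3Td^2\|Q_s\|_{1/w}^2/n^2.$$
Consequently, for every $J$,

$$\sqrt{R_T(s)}\ge\frac n{\sqrt{12T}\,\|Q_s\|_{1/w}}-\frac d2.\tag{15}$$

*Step 5: scaling.* Multiply all sources by $\sqrt{13T}/n$, which multiplies all risks by $13T/n^2$. For large $n$, the lower bounds of the lemma follow from (15) and the choice of $w_0$. For large $n$ we also have $13n_\omega^2/(10n^2)\le\frac43w_\omega$ for all $\omega$. Fix such an $n$, and then take $J$ large in (14). ∎

### B. Choosing the vectors

We use the Bondareva–Shapley theorem (see [4, Fact 1]), which is also the duality behind the resource allocation theorem of [1]. For a specification $v$ and a nonempty set $u$, it provides numbers $V_i\ge0$, $i\in u$, such that

$$\sum_{i\in u}V_i=v(u),\qquad\sum_{i\in s}V_i\ge v(s)\quad\text{for all }s\subset u.\tag{16}$$

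Large sets $s$ will be handled by averaging over their elements. A small set $s\subset u$ must contain a source with a large allocation $V_i$, and will be handled by inclusion–exclusion over those sources. When $v(s)$ and $v(u)$ are comparable, the two methods balance at sets of size about $\log N$.

*Proof of (4):* Let $\mathcal F=\{s:v(s)>0\}$. For $\lambda\in\{2^j:j\in\mathbb Z\}$ and $\ell\in\{1,2,4,\dots\}$, say that $s$ has *class* $(\lambda,\ell)$ if
$$\lambda\le v(s)<2\lambda,\qquad\ell\le|s|<2\ell.$$
Give each nonempty class its own coordinates, of two kinds:

- a coordinate $e_i$ for each $i\in[N]$, with owner $i$ and weight $\lambda/\ell$;
- a coordinate $e'_D$ for each nonempty $D\subset[N]$, with owner $\min D$ and weight $4^\ell\lambda$.

In the coordinates of the class of $s$, set
$$q_s=\frac1{|s|}\sum_{i\in s}e_i+\sum_{\emptyset\ne D\subset s}e'_D .$$
This vector is carried by $s$, and

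$$\|q_s\|_{1/w}^2\le\frac\ell{\lambda|s|}+\frac{2^{2\ell-1}}{4^\ell\lambda}\le\frac3{2\lambda}\le\frac3{v(s)}.\tag{17}$$

Next fix a nonempty $u$ and an allocation (16). We define $p_u$ one class at a time. If $\lambda>v(u)$, no subset of $u$ has class $(\lambda,\ell)$, and we take that component to be zero. Otherwise let
$$\rho=v(u)/\lambda\ge1,\qquad B=\{i\in u:V_i\ge\lambda/(2\ell)\}.$$
By (16), $|B|\le2\ell\rho$, and $B$ meets every $s\subset u$ of this class. Hence each of the integer vectors

$$\sum_{i\in u}e_i\qquad\text{and}\qquad\sum_{D\subset B,\ 1\le|D|\le2\ell}(-1)^{|D|+1}e'_D\tag{18}$$

has inner product $1$ with every such $q_s$. For the second vector, this is inclusion–exclusion on the nonempty set $s\cap B$. Both vectors are carried by $u$. Take the one of smaller norm as the component of $p_u$.

The number of terms in the second sum is at most
$$\sum_{D\subset B}\rho^{2\ell-|D|}=\rho^{2\ell}(1+1/\rho)^{|B|}\le(e\rho)^{2\ell}.$$
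So the class contributes at most $\lambda\min\{N/\ell,(2e\rho)^{2\ell}\}$ to $\|p_u\|_w^2$.

Fix $\lambda$ and put $\ell_0=\log N/(4\log(2e\rho))$. For $\ell\le\ell_0$, the numbers $(2e\rho)^{2\ell}$ are at most $\sqrt N$ and at least double at each step. For $\ell>\ell_0$, the numbers $N/\ell$ form a geometric series. Therefore
$$\sum_\ell\min\{N/\ell,(2e\rho)^{2\ell}\}\le2\sqrt N+\frac{2N}{\ell_0}\le9\log(2e\rho)\frac N{\log N},$$
where we used $2\log N/\sqrt N\le4/e<\log(2e)$.

As $\lambda$ varies, $\rho$ takes values $2^j\rho_0$ with $j\ge0$ and a fixed $\rho_0\ge1$. Since $\log(2e\rho)/\rho$ decreases on $[1,\infty)$,

$$\|p_u\|_w^2\le9\,\frac{Nv(u)}{\log N}\sum_{j\ge0}\frac{1+(j+1)\log2}{2^j}=9(2+4\log2)\frac{Nv(u)}{\log N}\le43\,\frac{Nv(u)}{\log N}.\tag{19}$$

Apply Lemma 4 with $\eta/3$ in place of $\eta$, and multiply the resulting sources by $\sqrt3$. Then (17) and (19) give (4). This completes the proof of Theorem 3. ∎

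*Proof of Theorem 1(i):* Suppose (2) holds with constant $c\ge0$ for all fields with i.i.d., finitely valued readings. Given a specification $v$, apply (2) to a field satisfying (4) and let $\eta\to0$. This gives
$$c\sum_sb(s)v(s)\le172\frac N{\log N}\sum_sa(s)v(s).$$
Since $v$ was arbitrary, $c\le172(N/\log N)\,c_*(a,b)$. ∎

*Remark 3:* The first vector in (18) requires only that $v$ be nondecreasing. Using it in every class gives $\|p_u\|_w^2\le4Nv(u)$, and hence (4) with factor $16N$. For $T\ge2$, the mere fact that added noise cannot reduce risk thus determines the best constant in every comparison (2) to within a factor $16N$. By Theorem 1(ii), all the fractional superadditivity inequalities together improve this worst-case guarantee only by a factor of order $\log N$.
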